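# Causal inference with instruments whose imperfection is locked

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental inequalities and causal bounds remain approximately valid when the instrument depends weakly on a classical confounder. Is the same true of a quantum confounder, if the result of every measurement on it is nearly independent of the instrument? We show that it is not, and determine what survives. When the outcome is computed from a record with $n$ values, we find the exact limit, as $n\to\infty$, of the minimal dependence needed to explain any given data, both in the $l_1$-norm and in mutual information. The limit vanishes precisely when Pearl's inequality holds, and the only surviving causal bounds are the natural bounds of Robins and Manski. For a binary treatment, exceeding the quantum bound on Kédagni's inequality by $\alpha$ costs dependence $\Theta(\alpha/\sqrt n)$. Finally, we give data that pass every instrumental test and certify a causal effect under both classical and quantum analysis. They come from a model with no causal effect, in which the dependence is exponentially small in the number of qubits.

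## I. Introduction

Every causal conclusion drawn from observations rests on assumptions, and it is useful only if it tolerates small failures of them. For an instrumental variable, the central assumption is that the instrument is independent of the hidden common cause of treatment and outcome. It yields testable inequalities [2–4] and bounds on the average causal effect [5].

Miklin, Gachechiladze, Moreno and Chaves [1] showed that these conclusions are stable. They computed the dependence needed to violate an inequality by a given amount, and obtained adapted inequalities with a correction linear in that dependence. They also found the dependence that a classical confounder needs in order to imitate the known quantum violations [6–8]. In their comparison the classical confounder comes with an imperfect instrument, and the quantum one with a perfect instrument.

What happens when the confounder is quantum and the instrument is slightly imperfect? To test independence, one would measure the confounder and compare the result with the instrument. Suppose that every such test finds almost no dependence. Do the quantum bounds then hold approximately? If not, can anything still be inferred?

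We answer both questions. An instrument that passes these tests guarantees the conclusions valid for an arbitrary no-signalling common cause. Unless the number of values of the recorded outcome is bounded, it guarantees nothing more. This holds for a binary treatment and without entanglement.

The models of measurement dependence in Refs. [1,9] are classical. Ref. [10] exceeds Tsirelson's bound by mixing such a model with a quantum one, so the dependence remains visible. Our mechanism is the locking of classical correlations [11], and we borrow the random Pauli encoding of König et al. [12]. In a Bell test each setting could carry a key that unlocks a prepared answer. In the instrumental scenario the device producing the outcome receives only the treatment, so it has no key. We instead hash the results of complementary measurements, an idea from oblivious transfer with bounded quantum storage [13,14]. The link between oblivious transfer and Popescu–Rohrlich boxes is also known [15]. To our knowledge, the exact costs, the optimal rate and the consequences for causal inference are new.

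Sec. II recalls the inequalities and measures that we use. Sec. III defines the dependence for a quantum confounder and computes it, first in the binary scenario and then in general. Sec. IV exhibits a spurious causal effect, and Sec. V discusses the results.

**Notations:** Random variables are capital letters and take finitely many values. We write $[n]=\{0,\dots,n-1\}$ and $[y]_+=\max(y,0)$. Expectation is $\mathbb E$, information is measured in bits, and Hilbert spaces are finite-dimensional unless stated otherwise.

## II. Instrumental inequalities, causal bounds and measurement dependence

Let $X$ be the instrument, $A\in[k]$ the treatment, with $k\ge2$, and $B\in[d]$ the outcome. We call the observed distribution $p(x)p(a,b|x)$ a *table*, and assume $p(x)>0$. With a perfect instrument, any no-signalling common cause obeys Pearl's inequality [2,16],
$$\sum_b\max_x p(a,b|x)\le 1\quad\text{for all }a, \tag{1}$$
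and the natural bounds [8,17],
$$p(b|\mathrm{do}(a))\ge\max_x p(a,b|x). \tag{2}$$

Classical and quantum common causes obey more. Let $A,B$ be binary and let $X=(X_0,X_1)$ be uniform on $\{0,1\}^2$. After relabelling $X$, Kédagni's inequality [4], called $I_3\le0$ in Ref. [1], reads
$$K:=4\,p(B=X_A)-3\le 0. \tag{3}$$
The quantum maximum is $\sqrt2-1$ [1], whereas Eq. (1) allows $K=1$.

The dependence between an instrument $Z$ and a classical confounder $\Lambda$ is measured in Ref. [1] by the informational cost $I(Z;\Lambda)$ and by
$$\mathcal M_{Z:\Lambda}=\sum_{z,\lambda}|p(z,\lambda)-p(z)p(\lambda)|. \tag{4}$$
Passing from $p(z,\lambda)$ to $p(z)p(\lambda)$ changes any probability by at most $\mathcal M_{Z:\Lambda}/2$. Thus the classical adapted form of Eq. (3) is $K\le2\mathcal M_{X:\Lambda}$.

## III. Relaxing independence for a quantum common cause

### A. Quantifying the accessible dependence

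A *model* with instrument $Z$, treatment $A$ and recorded outcome $J$ consists of bipartite states $\rho^z$ and measurements $\{M^z_a\}_a$ and $\{N^a_j\}_j$. With $\bar\rho=\sum_zp(z)\rho^z$, it predicts
$$p(a,j|z)=\operatorname{tr}[(M^z_a\otimes N^a_j)\rho^z],\qquad p(j|\mathrm{do}(a))=\operatorname{tr}[(\mathbb 1\otimes N^a_j)\bar\rho]. \tag{5}$$
The instrument is perfect if all $\rho^z$ coincide.

Any measurement $\{E_\lambda\}$ on the *whole* confounder produces a classical variable $\Lambda$ with $p(z,\lambda)=p(z)\operatorname{tr}[E_\lambda\rho^z]$. We define
$$\mathcal M^{\rm acc}=\sup_E\mathcal M_{Z:\Lambda},\qquad I^{\rm acc}=\sup_E I(Z;\Lambda).$$
For a classical confounder these are the measures of Ref. [1].

Inequalities such as Eq. (3) are applied to larger alphabets by coarse-graining, which may differ between groups of instrument values. Accordingly, a *realization of a table $p$ with resolution $n$* is a model in which:

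- $Z=(X,R)$, with $R$ independent of $X$;
- $J$ takes at most $n$ values;
- for some functions $h_r$, the triple $(X,A,B)$ with $B=h_R(A,J)$ has distribution $p$.

The functions $h_r$ belong to the data analysis. The measurement $N^a$ does not depend on $r$. We write $\mathcal M_n(p)$ and $I_n(p)$ for the infima of $\mathcal M^{\rm acc}$ and $I^{\rm acc}$ over realizations with resolution $n$. Both are nonincreasing in $n$.

Resolution is harmless in the two settings of Ref. [1]. With a perfect instrument, $R$ acts as shared randomness. With a classical confounder, $(\Lambda,R)$ is a confounder for the table, and
$$I(X;\Lambda R)\le I(XR;\Lambda),\qquad \mathcal M_{X:\Lambda R}\le2\mathcal M_{XR:\Lambda},$$
by the chain rule and the triangle inequality. The classical cost of a nonclassical table therefore stays bounded away from zero as $n$ grows.

We treat the two measures together. Let $f(\ell)=|\ell-1|$ or $f(\ell)=(\ell\ln \ell-\ell+1)/\ln2$. Both functions are convex and nonnegative, and vanish at $1$. The divergence $D_f(q\|\nu)=\sum_b\nu(b)f(q(b)/\nu(b))$ is then the $l_1$-distance or the relative entropy. Put
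$$\Delta_f(p)=\max_a\ \min_{\nu,\{q_x\}}\ \sum_xp(x)D_f(q_x\|\nu), \tag{6}$$
where $\nu$ and $q_x$ are distributions on $[d]$ with $q_x(b)\ge p(a,b|x)$.

**Observation 1.** *For every $n$, the costs $\mathcal M_n(p)$ and $I_n(p)$ are at least the corresponding $\Delta_f(p)$.*

*Proof.* Fix $a$, let $P^{a,r}_b=\sum_{j:h_r(a,j)=b}N^a_j$, and set
$$q_{a,x}(b)=\mathbb E_r\operatorname{tr}[(\mathbb 1\otimes P^{a,r}_b)\rho^{x,r}],\qquad \nu_a(b)=\mathbb E_r\operatorname{tr}[(\mathbb 1\otimes P^{a,r}_b)\bar\rho].$$
Since $M_a^{x,r}\le\mathbb 1$, we have $q_{a,x}(b)\ge p(a,b|x)$. The dependence revealed by the measurement $\mathbb 1\otimes N^a$ is the average over $x,r$ of the divergence between its outcome distributions in $\rho^{x,r}$ and $\bar\rho$. By data processing under $h_r(a,\cdot)$ and joint convexity, this is at least $\sum_xp(x)D_f(q_{a,x}\|\nu_a)$. ∎

In this notation the do-probabilities of $B$ are $p(b|\mathrm{do}(a))=\sum_xp(x)q_{a,x}(b)$.

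Our upper bounds use two facts. First, suppose that $\bar\rho$ is maximally mixed on $\mathbb C^n\otimes\mathbb C^n$. For a state $\xi$ define
$$L_\xi(z)=n^2\operatorname{tr}[\xi\rho^z]. \tag{7}$$
With $\xi_\lambda=E_\lambda/\operatorname{tr}E_\lambda$, the dependence revealed by a measurement is $\sum_\lambda p(\lambda)\,\mathbb E_zf(L_{\xi_\lambda}(z))$. It thus suffices to bound $\mathbb E_zf(L_\xi)$ uniformly in $\xi$.

Second, let $\{W_\zeta\}$ be an orthogonal basis of $n\times n$ matrices consisting of unitaries. For any state $\xi$ and unitary $Y$,
$$\sum_\zeta\big|\operatorname{tr}[\xi\,(W_\zeta\otimes Y)]\big|^2\le n, \tag{8}$$
and likewise with the factors exchanged. Indeed, the sum equals $n\|C\|_2^2$ for $C=\operatorname{tr}_B[\xi(\mathbb 1\otimes Y)]$, and $\|C\|_2\le\|C\|_1\le1$.

### B. Dependence in the binary scenario

We start with an adapted form of Eq. (3) for quantum confounders. Its coefficient grows with the resolution, and this growth is unavoidable.

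**Theorem 2.** *Every realization with resolution $n$ satisfies*
$$K\le\sqrt2-1+(2+\sqrt n)\,\mathcal M^{\rm acc}. \tag{9}$$
*For $n=2^t\ge4$, the value $K=1$ is attained by separable states of $2t$ qubits with*
$$\mathcal M^{\rm acc}\le\frac{2}{\sqrt{n-2}},\qquad I^{\rm acc}\le\frac{4}{(n-2)\ln2}. \tag{10}$$
*For all $n\ge6$ and $0<\alpha\le2-\sqrt2$, the infimum of $\mathcal M^{\rm acc}$ over realizations with $K=\sqrt2-1+\alpha$ lies between $\alpha/(2+\sqrt n)$ and $8\alpha/\sqrt n$.*

*Proof.* We begin with Eq. (9). By adding an ancilla in a fixed state, which does not change $\mathcal M^{\rm acc}$, we may take $N^0$ and $N^1$ projective. Define
$$U_r=\sum_j(-1)^{h_r(0,j)}N^0_j,\qquad V_r=\sum_j(-1)^{h_r(1,j)}N^1_j,\qquad C_r=\tfrac12(U_rV_r+V_rU_r).$$
Let $e_a=(-1)^{x_a}$ and $D=e_0U_r-e_1V_r$, so that $D^2=2-2e_0e_1C_r$. Writing $\langle\cdot\rangle$ for the expectation in $\rho^{x,r}$ averaged over $x,r$, we have
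$$K+1=\langle e_0U_r+e_1V_r\rangle+\langle(M^{x,r}_0-M^{x,r}_1)\otimes D\rangle .$$
The last operator is at most $\mathbb 1\otimes|D|$, and $|D|\le(D^2+2)/(2\sqrt2)$. Hence
$$K\le\sqrt2-1+\langle e_0U_r\rangle+\langle e_1V_r\rangle-\tfrac1{\sqrt2}\langle e_0e_1C_r\rangle. \tag{11}$$

Suppose that $O_r=\sum_\lambda\phi_r(\lambda)E_\lambda$ for a single measurement $E$, with $|\phi_r|\le1$, and that $e(x)$ is a sign of mean zero. Then
$$|\langle e\,O_r\rangle|=\big|\mathbb E_{x,r}\,e(x)\operatorname{tr}[O_r(\rho^{x,r}-\bar\rho)]\big|\le\mathcal M^{\rm acc}. \tag{12}$$
This applies directly to $U_r$ and to $V_r$.

For $C_r$ we first measure a random coarse-graining of $N^0$ and then measure $N^1$. For $g\in\{\pm1\}^n$ put $G=\sum_ig_iN^0_i$ and $\Pi_g=(\mathbb 1+G)/2$. The operators $E_{g,j}=2^{1-n}\Pi_gN^1_j\Pi_g$ are positive and sum to $\mathbb 1$. Let $s_i=(-1)^{h_r(0,i)}$ and $\phi_r(g,j)=\operatorname{sgn}(s\cdot g)(-1)^{h_r(1,j)}$, where $\operatorname{sgn}0=0$. Only the part of $\Pi_gV_r\Pi_g$ that is odd in $g$ contributes, so
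$$\sum_{g,j}\phi_r(g,j)E_{g,j}=\tfrac12\,\mathbb E_g\big[\operatorname{sgn}(s\cdot g)(GV_r+V_rG)\big]=\beta\, C_r .$$
Here we used $\mathbb E_g[\operatorname{sgn}(s\cdot g)g_i]=\beta s_i$, with $\beta=\frac1n\mathbb E|\sum_ig_i|$. Khintchine's inequality $\mathbb E|\sum_ig_i|\ge\sqrt{n/2}$ [18] gives $\beta\ge1/\sqrt{2n}$. By Eq. (12), the last term of Eq. (11) is at most $\sqrt n\,\mathcal M^{\rm acc}$. This proves Eq. (9).

We now construct the model with $K=1$. Each side holds $t$ qubits. Let $R=(u,v,\Gamma)$, where $(u,v)$ is uniform among the $(n-1)(n/2-1)$ pairs of nonzero vectors in $\mathbb F_2^t$ with $u\cdot v=0$. Let $\Gamma$ be an independent, uniformly random Pauli string other than the identity. The operators
$$S=e_0\bigotimes_i\sigma_Z^{u_i},\qquad T=e_1\bigotimes_i\sigma_X^{v_i}$$
commute. We may therefore define the separable states
$$\begin{aligned}\rho^{x,r}&=\frac{(\mathbb 1+\Gamma)\otimes(\mathbb 1+S)(\mathbb 1-T)+(\mathbb 1-\Gamma)\otimes(\mathbb 1-S)(\mathbb 1+T)}{2n^2}\\&=\frac{\mathbb 1-\mathbb 1\otimes ST+\Gamma\otimes(S-T)}{n^2}.\end{aligned} \tag{13}$$

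The treatment is obtained by measuring $\Gamma$, with $A=0$ for the eigenvalue $+1$. The record $J\in\mathbb F_2^t$ is obtained in the computational basis if $A=0$, and in the Hadamard basis if $A=1$. Set $h_r(0,j)=u\cdot j$ and $h_r(1,j)=v\cdot j$. If $A=0$ then $S=1$, and if $A=1$ then $T=1$. Thus $B=X_A$ with certainty, and $K=1$.

The average state is maximally mixed. The three nonconstant terms in Eq. (13) carry the mutually orthogonal signs $e_0e_1$, $e_0$ and $e_1$. The products $ST$ are, up to phases, distinct nonidentity Pauli strings for distinct $(u,v)$, and the identity contributes $1$ to Eq. (8) when $Y=\mathbb 1$. For every state $\xi$ we therefore get
$$\mathbb E(L_\xi-1)^2\le\frac{n-1}{(n-1)(n/2-1)}+\frac{2n}{n^2-1}\le\frac4{n-2}.$$
Eq. (10) follows from Cauchy–Schwarz and from $\ell\ln\ell-\ell+1\le(\ell-1)^2$.

For the last claim, the lower bound is Eq. (9). For the upper bound, let $n_0$ be the largest power of two not exceeding $n-2$, so that $n_0-2\ge2n/9$. Give both sides a classical flag independent of the instrument. With probability $\alpha/(2-\sqrt2)$ the flag selects the model above with resolution $n_0$. Otherwise it selects a perfect-instrument model with $K=\sqrt2-1$, which uses two further values of $J$. The mixture has the required $K$, and
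$$\mathcal M^{\rm acc}\le\frac{\alpha}{2-\sqrt2}\cdot\frac2{\sqrt{n_0-2}}\le\frac{8\alpha}{\sqrt n}.\qquad∎$$

By Pinsker's inequality, Theorem 2 also shows that the informational cost of $K=1$ is $\Theta(1/n)$. A classical confounder needs at least $\log_2(4/3)$ bits at every resolution, because it must make certain an event whose probability under independence is at most $3/4$.

### C. Beyond the binary case

Observation 1 uses only the $k$ measurements that occur in the experiment itself. Our main result is that, at high resolution, a model can be chosen in which no other measurement does appreciably better.

**Theorem 3.** *For every table $p$,*
$$\lim_{n\to\infty}\mathcal M_n(p)=2\max_a\min_\nu\sum_{x,b}p(x)\,[\,p(a,b|x)-\nu(b)\,]_+, \tag{14}$$
$$\lim_{n\to\infty}I_n(p)=\max_a\ \min\big\{I(X;B_a):\ p(B_a=b|x)\ge p(a,b|x)\ \ \forall b,x\big\}. \tag{15}$$
*Both limits are achieved with separable states.*

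*Proof.* The right-hand sides are the two values of $\Delta_f(p)$. For Eq. (15), minimize Eq. (6) over $\nu$ first. For Eq. (14), note that
$$\|q_x-\nu\|_1=2\sum_b[q_x(b)-\nu(b)]_+\ge2\sum_b[p(a,b|x)-\nu(b)]_+ .$$
Equality holds for any distribution $q_x$ between $p(a,\cdot|x)$ and $\max\{p(a,\cdot|x),\nu\}$, and such a distribution exists. By Observation 1, it remains to construct realizations whose dependence approaches $\Delta_f(p)$.

*Step 1: potential outcomes.* For each $i\in[k]$ choose $q_{i,x}$ and $\nu_i$ nearly optimal in Eq. (6). At an arbitrarily small extra cost, we can make all $\nu_i(b)$ positive multiples of $1/m$ for an odd prime $m>k$. To do so, first mix $\nu_i$ slightly with the uniform distribution, and then round. Let
$$\Delta=\max_i\sum_xp(x)D_f(q_{i,x}\|\nu_i),$$
and choose maps $\varphi_i:\mathbb F_m\to[d]$ with $|\varphi_i^{-1}(b)|=m\nu_i(b)$.

Given $x$, draw $(A,B_A)$ from $p(\cdot,\cdot|x)$. For each $i\ne A$, draw $B_i$ with probabilities $(q_{i,x}(b)-p(i,b|x))/(1-p(A=i|x))$. Each $B_i$ then has distribution $q_{i,x}$. Finally draw $Y_i$ uniformly from $\varphi_i^{-1}(B_i)$, and let $P_x(a,\mathbf y)$ be the distribution of $(A,Y_0,\dots,Y_{k-1})$. The numbers $\ell_{i,x}(y)=mP_x(Y_i=y)$ lie in $[0,m]$ and satisfy
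$$\frac1m\sum_yf(\ell_{i,x}(y))=D_f(q_{i,x}\|\nu_i). \tag{16}$$

*Step 2: the encoding.* Let $n=m^t$ with $t\ge2k$, and let $\omega=e^{2\pi\mathrm i/m}$. For $v,w\in\mathbb F_m^t$, the Weyl operators $W(v,w)|u\rangle=\omega^{w\cdot u+w\cdot v/2}|u+v\rangle$ form an orthogonal unitary basis, and
$$W(v,w)W(v',w')=\omega^{(w\cdot v'-w'\cdot v)/2}\,W(v+v',w+w').$$
For fixed $i\in[k]$, the map $v\mapsto W(v,iv)$ is a representation of $\mathbb F_m^t$ whose character vanishes away from $0$. It is thus the regular representation. There is an orthonormal basis $\{|i,j\rangle\}_{j\in\mathbb F_m^t}$ with $W(v,iv)|i,j\rangle=\omega^{v\cdot j}|i,j\rangle$. We take $N^i_j=|i,j\rangle\langle i,j|$.

The variable $R$ has three independent, uniformly distributed parts:

- a tuple $(v_0,\dots,v_{k-1})$ of linearly independent vectors in $\mathbb F_m^t$ with $v_i\cdot v_{i'}=0$ for $i\neq i'$;
- a nonzero vector $\zeta\in\mathbb F_m^{2t}$;
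- shifts $s,s_0,\dots,s_{k-1}\in\mathbb F_m$.

Put $\zeta_i=(v_i,iv_i)$. By the orthogonality of the $v_i$, the map $\mathbf c\mapsto W(\sum_ic_i\zeta_i)$ is a representation of $\mathbb F_m^k$. Define
$$\sigma^r_a=\frac1n\sum_{c\in\mathbb F_m}\omega^{-c(a+s)}W(c\zeta),\qquad \tau^r_{\mathbf y}=\frac1n\sum_{\mathbf c\in\mathbb F_m^k}\omega^{-\sum_ic_i(y_i+s_i)}\,W\Big(\sum_ic_i\zeta_i\Big).$$
The first is the normalized projector onto the eigenspace $W(\zeta)=\omega^{a+s}$. The second is the normalized projector onto the joint eigenspace $W(\zeta_i)=\omega^{y_i+s_i}$, $i\in[k]$. Its trace is $1$ by linear independence. The states of the model are
$$\rho^{x,r}=\sum_{a,\mathbf y}P_x(a,\mathbf y)\,\sigma^r_a\otimes\tau^r_{\mathbf y}.$$

Measuring $W(\zeta)$ on the first system returns $a$. Measuring $N^i$ on the second gives $j$ with $v_i\cdot j=y_i+s_i$. With $h_r(i,j)=\varphi_i(v_i\cdot j-s_i)$, the model reproduces $p$ exactly, even conditionally on each $r$. Averaging over the shifts shows that $\bar\rho$ is maximally mixed.

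*Step 3: terms involving several treatments are hidden.* Fix a state $\xi$. The function
$$F_r(a,\mathbf y)=n^2\operatorname{tr}[\xi\,(\sigma_a^r\otimes\tau^r_{\mathbf y})]\ge0$$
is a sum of $m^{k+1}$ terms. Each is a phase times $\hat\xi(c,\mathbf c)=\operatorname{tr}[\xi\,(W(c\zeta)\otimes W(\sum_ic_i\zeta_i))]$. Call a term *hidden* if $c\ne0$, or if at least two of the $c_i$ are nonzero. We claim that each hidden term satisfies
$$\mathbb E_r|\hat\xi(c,\mathbf c)|^2\le m^{k^2}/n. \tag{17}$$

If $c\neq0$, averaging over $\zeta$ with Eq. (8) gives the smaller bound $n/(n^2-1)$.

Now let $c=0$, and suppose first that the $v_i$ are independent and uniform, with no constraint. If $c_i,c_{i'}\ne0$ for $i\ne i'$, the map $(v_i,v_{i'})\mapsto c_i\zeta_i+c_{i'}\zeta_{i'}$ is a bijection. Hence $\sum_ic_i\zeta_i$ is uniform on $\mathbb F_m^{2t}$, and Eq. (8) gives the bound $1/n$. Given admissible $v_0,\dots,v_{i-1}$, at least $m^{t-i}-m^i\ge m^{t-i-1}$ choices of $v_i$ are admissible. The constraint therefore holds with probability at least $m^{-k^2}$, and conditioning on it proves Eq. (17).

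Let $\delta_r$ be the sum of the absolute values of the hidden terms. Then
$$\mathbb E_r\delta_r\le\varepsilon:=m^{(k+1)^2}/\sqrt n,$$
and
$$\Big|F_r(a,\mathbf y)-1-\sum_ig_{r,i}(y_i)\Big|\le\delta_r. \tag{18}$$
Here $g_{r,i}$ collects the terms in which only $c_i$ is nonzero. This function is real and sums to zero over $\mathbb F_m$. Because of the shift $s_i$, it also satisfies $\mathbb E_rg_{r,i}(y)=0$ for each $y$.

*Step 4: the remaining terms form a convex combination.* Put
$$\mu_{r,i}=-\min_yg_{r,i}(y)\ge0,\qquad w_{r,i}(y)=\frac{g_{r,i}(y)+\mu_{r,i}}m\ge0 .$$
Then $\sum_yw_{r,i}(y)=\mu_{r,i}$ and $\mathbb E_rw_{r,i}(y)=\mathbb E_r\mu_{r,i}/m$. Evaluate Eq. (18) at the $\mathbf y$ that minimizes every $g_{r,i}$. Since $F_r\geq0$, we obtain
$$\sum_i\mu_{r,i}\le1+\delta_r. \tag{19}$$

Let
$$\Sigma=\sum_{i,y}w_{r,i}(y)(\ell_{i,x}(y)-1)=\sum_{i,y}P_x(Y_i=y)\,g_{r,i}(y).$$
Averaging Eq. (18) over $P_x$ gives $|L_\xi(x,r)-1-\Sigma|\le\delta_r$. By Eq. (19), the number $L'=1+\Sigma/(1+\delta_r)$ is a convex combination of $1$ and the values $\ell_{i,x}(y)$. Moreover $|\Sigma|\le(1+\delta_r)(m-1)$, so $|L_\xi-L'|\le m\delta_r$. Convexity, $f\geq 0$, the independence of $X$ and $R$, and Eq. (16) yield
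$$\mathbb E f(L')\le\sum_{i,y}\mathbb E_r[w_{r,i}(y)]\ \mathbb E_x[f(\ell_{i,x}(y))]\le\Delta\sum_i\mathbb E_r\mu_{r,i}\le(1+\varepsilon)\Delta .$$

Both $L_\xi$ and $L'$ lie in $[0,m^{k+1}]$. For every $\eta>0$ there is a constant $C$ such that $|f(\ell)-f(\ell')|\le\eta+C|\ell-\ell'|$ on this interval. Hence, uniformly in $\xi$,
$$\mathbb E f(L_\xi)\le(1+\varepsilon)\Delta+\eta+Cm\varepsilon. \tag{20}$$
For the $l_1$-norm one can take $\eta=0$ and $C=1$. Letting $t\to\infty$, then $\eta\to0$, and then $\Delta\to\Delta_f(p)$ completes the proof. ∎

Eqs. (14) and (15) involve one treatment at a time. Statisticians distinguish independence of the instrument from all potential outcomes jointly and independence from each one separately [19]. Here, testing the entire confounder enforces only the second condition.

**Corollary 3.1.** *The costs $\mathcal M_n(p)$ and $I_n(p)$ tend to zero if and only if $p$ satisfies Pearl's inequality (1). Distributions $q(\cdot|a)$ occur as the do-probabilities of realizations of $p$ with arbitrarily small dependence if and only if they satisfy the natural bounds (2).*

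*Proof.* We have $\Delta_f(p)=0$ exactly when, for each $a$, one distribution dominates all the $p(a,\cdot|x)$. This is Eq. (1). If $q$ satisfies Eq. (2), use $q_{a,x}=q(\cdot|a)$ in the construction and let $\nu_a$ tend to $q(\cdot|a)$. Conversely, if the dependence tends to zero, the proof of Observation 1 shows that every $q_{a,x}$ tends to $p(\cdot|\mathrm{do}(a))$. Each of them dominates $p(a,\cdot|x)$. ∎

For example, take $p(0,0|0)=p(1,1|0)=p(0,1|1)=p(1,1|1)=\frac12$. The Balke–Pearl bound studied in Ref. [1],
$$\mathrm{ACE}_{A\to B}\ge2p(0,0|0)+p(1,1|0)+p(0,1|1)+p(1,1|1)-2,$$
gives $\frac12$, while uniform do-probabilities satisfy Eq. (2). The bound is thus violated by $\frac12$ with arbitrarily small dependence. The largest quantum violation with a perfect instrument is $3-2\sqrt2\approx0.17$ [8].

### D. Rate of decay

Polynomial decay in $n$ is not special to Kédagni's inequality. We say that a table has a *commuting-operator model* if $p(a,b|x)=\langle\psi|M^x_aN^a_b|\psi\rangle$ for two mutually commuting families of measurements on a possibly infinite-dimensional space.

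**Lemma 4.** *If $p$ satisfies Eq. (1), then $\mathcal M_n(p)=O(n^{-c})$ for some $c>0$ depending only on $k$. If Eq. (1) is strict for every $a$, one can take $c=1/2$. If $p$ has no commuting-operator model, then $\mathcal M_n(p)\ge n^{-C}$ for some $C$ and all large $n$.*

*Proof.* In the strict case, for a large fixed $m$ we can choose $\nu_a\ge\max_xp(a,\cdot|x)$ in Step 1 and set $q_{a,x}=\nu_a$. Then $\Delta=0$, and Eq. (20) gives $\mathcal M_n\le m\varepsilon=O(n^{-1/2})$ along $n=m^t$. Monotonicity extends this to all $n$.

In general, take $q_{a,x}$ independent of $x$, and take $\nu_a$ within $O(1/m)$ of it. Fix $t=2(k+1)^2+4$, so that $m\varepsilon=1/m$. Then $\mathcal M_{m^t}=O(1/m)$ for large primes $m$, and Bertrand's postulate gives $c=1/t$.

For the lower bound we adapt a limiting argument from the theory of compiled nonlocal games [20]. If the claim fails, there is a sequence of realizations with $n^s\mathcal M^{\rm acc}\to0$ for every fixed $s$. We may take their measurements $N^a$ projective. Let $\mathcal B$ be the universal C\*-algebra of $k$ projective measurements $\{e^a_b\}_b$, and let $\pi_r(e^a_b)=P^{a,r}_b$. Define positive functionals on $\mathcal B$ by
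$$\phi_{a|x}(w)=\mathbb E_r\operatorname{tr}[(M_a^{x,r}\otimes\pi_r(w))\rho^{x,r}],\qquad \phi(w)=\mathbb E_r\operatorname{tr}[(\mathbb 1\otimes\pi_r(w))\bar\rho].$$

For a fixed contraction $O$, measuring its Hermitian and anti-Hermitian parts gives $\mathbb E_z|\operatorname{tr}[O(\rho^z-\bar\rho)]|\le2\mathcal M^{\rm acc}$. If $w$ is a product of $s$ generators, then $\pi_r(w)$ is the sum of an $r$-dependent subset of $n^s$ fixed contractions. Therefore
$$\Big|\sum_a\phi_{a|x}(w)-\phi(w)\Big|\le \frac{2n^s\mathcal M^{\rm acc}}{p(x)}\to0.$$

A weak-\* limit point satisfies $\sum_a\phi_{a|x}=\phi$ and $\phi_{a|x}(e^a_b)=p(a,b|x)$. Let $(\pi,\psi)$ be the GNS representation of $\phi$. Since $\phi_{a|x}\le\phi$, there is a unique positive $M^x_a$ in the commutant of $\pi(\mathcal B)$ with $\phi_{a|x}(w)=\langle\psi|M^x_a\pi(w)|\psi\rangle$. Uniqueness gives $\sum_aM^x_a=\mathbb 1$. This is a commuting-operator model of $p$, a contradiction. ∎

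## IV. A spurious causal effect that passes all instrumental tests

So far the coarse-graining has depended on $R$. One might hope that a fixed outcome variable is safe, or that inspection of the full data would expose the problem. The next result rules out both.

Let $A$ be binary and let $J\in\mathbb F_2^t\cup\{\perp\}$. Set $B=0$ if $J=\perp$ and $B=1$ otherwise. With $q_a=p(B=1|\mathrm{do}(a))$, the average causal effect is $\mathrm{ACE}_{A\to B}=|q_0-q_1|$.

**Theorem 5.** *For every $t\ge2$ there is a model with separable states and $\mathcal M^{\rm acc}\le2^{-t/2}$ in which $p(j|\mathrm{do}(0))=p(j|\mathrm{do}(1))$ for all $j$. Its full data $p(a,j|z)$ have the following properties.*

1. *They are reproduced by a classical model with a perfect instrument, and so satisfy every instrumental inequality.*
2. *Every classical model reproducing them has $\mathrm{ACE}_{A\to B}\ge\frac13-5\mathcal M_{Z:\Lambda}$.*
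3. *Every quantum model with a perfect instrument reproducing them has $\mathrm{ACE}_{A\to B}\ge\frac1{54}$.*

*Proof.* Let $Z=(X,R)$, with $X$ uniform on $\{0,1\}^2\cup\{*\}$ and $R=(u,v,\Gamma)$ as in Theorem 2. For $x\ne*$ put $H_0=\{j:u\cdot j=x_0\}$ and $H_1=\{j:v\cdot j=x_1\}$. In a classical model, write $J_a$ for the record under treatment $a$.

A uniform classical flag, independent of $Z$ and known to both sides, selects one of three branches.

- The first is the model of Eq. (13). For $x=*$ the state is maximally mixed and $A=1$.
- In the second, $J_0$ is a uniform string and $J_1=\perp$. Here $A=0$ exactly when $x\ne*$ and $J_0\in H_0$.
- In the third, $J_0=\perp$, $J_1$ is a uniform string, and $A=1$.

Under either intervention, $J$ equals $\perp$ with probability $\frac13$ and is otherwise a uniform string. Only the first branch with $x\neq*$ contributes to the dependence, so
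$$\mathcal M^{\rm acc}\le\frac13\cdot\frac45\cdot\frac2{\sqrt{2^t-2}}\le2^{-t/2}.$$

For $x=*$ one observes $A=1$ and the interventional distribution just described. For $x\ne*$ the data are as follows, with $J$ uniform within each event.

| Event | Probability |
|---|---|
| $A=0$, $J\in H_0$ | $1/3$ |
| $A=1$, $J\in H_1$ | $1/3$ |
| $A=1$, $J\in\mathbb F_2^t\setminus H_1$ | $1/6$ |
| $A=1$, $J=\perp$ | $1/6$ |

*Property 1.* Let $J_0$ be a uniform string. Independently, let $J_1$ be $\perp$ with probability $\frac13$ and a uniform string otherwise. Set $A=0$ exactly when $x\ne*$, $J_0\in H_0$ and $J_1\notin H_1$. This classical model gives the same data.

*Property 2.* We may include the local randomness in $\Lambda$, so that it determines $J_0$ and $J_1$. This does not change $\mathcal M_{Z:\Lambda}$. Let $\theta_{x,r}=\frac12\sum_\lambda|p(\lambda|x,r)-p(\lambda)|$.

For fixed $r$ and $\lambda$, the number of $x\in\{0,1\}^2$ for which "$J_0\in H_0$ or $J_1\in H_1$" holds is at most $1+\mathbf 1[J_0\neq\perp]+\mathbf 1[J_1\neq\perp]$. Given $(x,r)$, this event has probability at least $\frac23$ by the data. Under $p(\lambda)$ it therefore has probability at least $\frac23-\theta_{x,r}$. Hence
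$$1+q_0+q_1\ge\tfrac83-\sum_{x\ne*}\theta_{x,r}.$$
The data for $x=*$ give $q_1\le\frac23+\theta_{*,r}$. Thus $q_0-q_1\ge\frac13-2\sum_x\theta_{x,r}$. The average of $2\sum_x\theta_{x,r}$ over $r$ is $5\mathcal M_{Z:\Lambda}$.

*Property 3.* We may take a pure state $\psi$ and projective measurements. Fix $r$. For $y\in\{0,1\}$, let $P_y$ be the projector for the event $u\cdot J=y$ under treatment $0$. Let $Q_y$ be the projector for $v\cdot J=y$ under treatment $1$. Put $P=P_0+P_1$ and $Q=Q_0+Q_1$, so that $q_0=\langle P\rangle$ and $q_1=\langle Q\rangle$. The data for $x=*$ give $\langle Q_y\rangle=\frac13$.

For $x=(y,y')$ let $\Pi$ be the projector for $A=0$. The data give $\langle\Pi P_y\rangle=\frac13$ and $\langle(\mathbb 1-\Pi)Q_{y'}\rangle=\frac13$. It follows that $\Pi Q_{y'}\psi=0$ and that
$$\kappa_y:=\langle P_y\rangle-\tfrac13=\|(\mathbb 1-\Pi)P_y\psi\|^2\ge0 .$$
Therefore
$$|\langle P_yQ_{y'}\rangle|=|\langle P_y(\mathbb 1-\Pi)Q_{y'}\rangle|\le\sqrt{\kappa_y/3}.$$
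Summing over $y,y'$ and using $\kappa_0+\kappa_1=q_0-q_1$, we obtain
$$\operatorname{Re}\langle PQ\rangle\le2\sqrt{2(q_0-q_1)/3}.$$
On the other hand, $\langle P+Q\rangle\ge\frac43$, so
$$2\operatorname{Re}\langle PQ\rangle=\langle(P+Q)^2\rangle-\langle P+Q\rangle\ge\langle P+Q\rangle^2-\langle P+Q\rangle\ge\tfrac49 .$$
Together these give $q_0-q_1\ge\frac1{54}$. ∎

## V. Discussion

For a classical confounder, a small measured dependence on the instrument causes only a small correction to the causal conclusions [1]. For a quantum confounder the correction also depends on how finely the outcome is recorded. For Kédagni's inequality it grows as the square root of the number of recorded values. Without a bound on that number, exactly Pearl's inequality and the natural bounds remain, and Theorem 3 gives the cost of going beyond them.

The dependence in our models is hidden from measurements chosen before the instrument is revealed. Once $R$ is known, measuring $\bigotimes_i\sigma_Z^{u_i}\sigma_X^{v_i}$ in the state (13) reveals $X_0\oplus X_1$. The trace-norm quantity $\sum_zp(z)\|\rho^z-\bar\rho\|_1$ accounts for such measurements. It does protect the quantum bounds, since replacing each $\rho^z$ by $\bar\rho$ changes the data by at most this amount in the $l_1$-norm. As in quantum key distribution [12], independence should therefore be certified in trace norm. Theorem 5 shows that the observed data cannot substitute for this certificate.

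Two questions remain open. Theorem 2 fixes the order of the minimal dependence but not its leading constant. Lemma 4 shows polynomial decay for every table that satisfies Pearl's inequality and has no commuting-operator model, but it does not determine the exponent.
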